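# A Marking Framework for Online Interval Scheduling with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online interval scheduling with irrevocable decisions. Lengths lie in $[1,\Delta]$, the goal is to maximize the accepted length, and each interval carries a bit predicting whether it belongs to an optimal solution. Given a $\theta$-competitive algorithm and a threshold $\tau$, the framework of Antoniadis, Shahheidar, Shahkarami and Soltani is $(1+\Delta/\tau)$-consistent and guarantees $|\mathrm{Opt}|\le\max(\theta,\Delta+1)\cdot|\mathrm{Alg}|+\tau$.

We make both factors logarithmic. For every $\theta\ge 2+\ln\Delta$ and $\tau\in[1,\Delta]$, our randomized Mark-and-Trust framework guarantees $|\mathrm{Opt}|\le\theta\cdot\mathbb E|\mathrm{Alg}|+\tau$ with consistency $\theta/(\theta-\ln(\Delta/\tau))\le1+\frac12\ln(\Delta/\tau)$. No smaller $\theta$ is possible, and the consistency is nearly optimal. When no additive loss is allowed, we determine the Pareto frontier exactly: the best consistency of a $\theta$-robust algorithm is $\theta/(\theta-\ln\Delta-\frac1{\Delta+1})$.

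## 1 Introduction

In online interval scheduling, requests for a single machine appear in order of their start times. Each must be accepted or rejected at once, accepted requests may not overlap, and the objective is the total time for which the machine is busy. A short accepted interval can block a long one, so the competitive ratio must grow with the ratio $\Delta$ between the longest and shortest lengths [10].

Predictions can help to decide which intervals are worth the risk. An algorithm that uses them is judged by its *consistency*, the competitive ratio when they are accurate, and its *robustness*, the guarantee that survives when they are arbitrary.

Antoniadis, Shahheidar, Shahkarami and Soltani [1] gave two frameworks for this problem. Let $k$ be the maximum length, and suppose a $\theta$-competitive classical algorithm is available. Their Trust-and-Switch is $1$-consistent and satisfies $|\mathrm{Opt}|\le\theta|\mathrm{Alg}|+2k$. Their main result [1, Theorem 2] is that SemiTrust-and-Switch is $(1+k/\tau)$-consistent and satisfies
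$$|\mathrm{Opt}|\le\max(\theta,\Delta+1)\cdot|\mathrm{Alg}|+\tau .$$
Thus lowering the additive loss below $k$ raises the consistency above $2$ and makes the multiplicative factor linear in $\Delta$, even if $\theta$ is logarithmic. We show that randomized algorithms need not pay either cost.

### 1.1 Our Results and Techniques

We normalize lengths to a known range $[1,\Delta]$, so that $k=\Delta$. Randomized guarantees are in expectation against an oblivious adversary.

| Result | Consistency | Multiplicative factor | Additive loss |
|---|---|---|---|
| [1, Theorem 1] | $1$ | $\theta$ | $2k$ |
| Theorem 1 | $1$ | $\max(\theta,2)$ | $k$ (optimal) |
| [1, Theorem 2] | $1+k/\tau$ | $\max(\theta,\Delta+1)$ | $\tau$ |
| Theorem 2 | $\theta/(\theta-\ln(k/\tau))$ | any $\theta\ge2+\ln\Delta$ | $\tau$ |
| Theorem 4 | $\theta/(\theta-\ln\Delta-\frac1{\Delta+1})$ (optimal) | any $\theta\ge2+\ln\Delta$ | $0$ |

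**Switching with Additive Loss $k$.** As a warm-up, we reanalyze Trust-and-Switch and halve its additive loss. This bound was known only for instances with two lengths [1, Lemma 2], and the general case was left open there.

**The Mark-and-Trust Framework.** Our main algorithm keeps an account of what it has earned in expectation. When a new interval would put the optimum ahead of this account, the interval *marks* just enough unmarked time to cover the difference, starting from its right end. Its acceptance probability is proportional to the fraction it marked, plus a bonus if it is predicted and the predictions have not been refuted.

Marking from the right keeps these probabilities feasible. Since $\theta\ge2+\ln(k/\tau)$, the consistency in Theorem 2 is at most $1+\frac12\ln(k/\tau)$, and it tends to $1$ as $\tau\to k$. We also give a version that does not know the range of lengths (Proposition 1).

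**Robustness Without Additive Loss.** A finer choice of bonuses gives the exact trade-off between consistency and robustness, for every $\Delta>1$. In particular, the optimal randomized competitive ratio without predictions is exactly $2+\ln\Delta$.

For comparison, one could toss a coin between the predictions and an optimal classical algorithm. This guarantees consistency $\theta/(\theta-\ln\Delta-1)$, and at $\theta=2+\ln\Delta$ it ignores the predictions altogether. At the same robustness, Theorem 4 gives consistency $\frac{\Delta+1}{2\Delta+1}\theta$.

**Lower Bounds.** Write the consistency as $\theta/(\theta-\lambda)$. Theorem 3 shows that our value $\lambda=\ln(k/\tau)$ exceeds the best possible by at most $\min\{1,\theta/\tau\}$, and that $1$-consistency forces additive loss $k$. Randomization is necessary: deterministic algorithms can beat neither $1+k/\tau$ nor $\Delta+1$ (Proposition 2).

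### 1.2 Related Work

**Online Interval Scheduling.** Lipton and Tomkins [10] proved a randomized lower bound of $\Omega(\log\Delta)$ and an upper bound of $O((\log\Delta)^{1+\epsilon})$ for unknown $\Delta$. Faigle, Garbe and Kern [6] continued the study of the best randomized ratio. For a known range, Goyal and Gupta [7] obtain $3(1+\ln\Delta)$, as reported by Nekouyan et al. [12], who give order-optimal algorithms for several machines. In a more general matching model with large capacities, Ekbatani et al. [4] and Chen et al. [3] obtain $\ln\Delta+O(\ln\ln\Delta)$.

We are not aware of an earlier upper bound of $2+\ln\Delta$. To our recollection this expression appears as a lower bound for the reservation problem of [7], so we claim no novelty for it as a lower bound. We prove it for our model below.

**Learning-augmented Algorithms.** Consistency and robustness go back to [11, 13]. Sun et al. [14] found Pareto-optimal trade-offs for online conversion problems. The density $1/w$ and the increasing sequences used in our proofs are standard tools from one-way trading [5].

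**Online Interval Scheduling with Predictions.** Boyar et al. [2] maximize the number of accepted intervals. Karavasilis [9] and Han [8] maximize length with binary predictions, but allow arbitrary arrival order and revocation. Han also analyzes a coin toss between two algorithms in that model. For irrevocable decisions, the best bounds we know of are those of [1], from which we take the model and the test that refutes a prediction.

## 2 Preliminaries

An instance is a sequence of intervals $I_j=[r_j,d_j)$, $j=1,\dots,n$, with $r_1\le\dots\le r_n$ and lengths $l_j=d_j-r_j\in[1,\Delta]$, where $\Delta>1$. Intervals are revealed one at a time, even when release times coincide, and $n$ is unknown. A set of intervals is *feasible* if its members are pairwise disjoint. We write $|\cdot|$ both for the total length of a solution and for Lebesgue measure.

Let $F(t)$ be the maximum length of a feasible set whose deadlines are all at most $t$. Let $F_j(t)$ be the same quantity for $I_1,\dots,I_j$. The value $F(r_j)=F_{j-1}(r_j)$ is known when $I_j$ arrives. Considering the last interval of a solution gives
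$$F(t)=\max\big(\{0\}\cup\{F(r_j)+l_j: d_j\le t\}\big),\qquad |\mathrm{Opt}|=F(\infty).\tag{1}$$

For $z\ge0$, define
$$\Phi(z)=\int_{\min(z,\Delta)}^{\Delta}\frac{dw}{\max(1,w)} .$$
Thus $\Phi(0)=1+\ln\Delta$, and $\Phi(z)=\ln(\Delta/\min(z,\Delta))$ for $z\ge1$.

**Prediction Setup.** Each $I_j$ arrives with a bit $\hat o_j$, and is *predicted* if $\hat o_j=1$. The predictions are *accurate* if the predicted intervals form an optimal solution. Let $P_j=\sum_{i\le j}\hat o_il_i$.

**Performance Metrics.** An algorithm is *$\alpha$-consistent* if $|\mathrm{Opt}|\le\alpha\,\mathbb E|\mathrm{Alg}|$ whenever the predictions are accurate. It is *$(\theta,\tau)$-robust* if $|\mathrm{Opt}|\le\theta\,\mathbb E|\mathrm{Alg}|+\tau$ for all instances and predictions. It is *$\theta$-robust* if it is $(\theta,0)$-robust.

**Weights and Loads.** Given weights $y_j\ge0$, their *value* is $\sum_jy_jl_j$, and their *load* at time $u$ is $\sum_{j:u\in I_j}y_j$. The following rounding is known; see, for example, [12, Algorithm 4].

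**Lemma 1.** *If a deterministic online rule produces weights whose load never exceeds $\theta$, then some randomized online algorithm accepts each $I_j$ with probability $y_j/\theta$. Conversely, for any randomized online algorithm, the weights $y_j=\theta\Pr[I_j\text{ is accepted}]$ have load at most $\theta$, and $y_j$ depends only on the input up to $I_j$. In both directions the value equals $\theta\,\mathbb E|\mathrm{Alg}|$.*

*Proof.* By induction, the machine is busy when $I_j$ arrives with probability $q=\sum_{i<j:\,r_j\in I_i}y_i/\theta$, because the corresponding acceptance events are disjoint. The load bound at $r_j$ gives $y_j/\theta\le1-q$. If the machine is free, accept $I_j$ with probability $y_j/(\theta(1-q))$. The converse holds because at most one accepted interval contains any given time. ∎

## 3 Warm-up: Switching with Additive Loss $k$

We evaluate predictions as in [1]. Let
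$$t_j=\max\big(\{r_j\}\cup\{d_i:i\le j,\ \hat o_i=1\}\big).$$
Step $j$ *passes* if the predicted intervals among $I_1,\dots,I_j$ are pairwise disjoint and $F_j(t_j)\le P_j$. An interval $I_p$ is *trusted* if it is predicted and steps $1,\dots,p$ all pass. This can be decided on arrival. Trusted intervals are pairwise disjoint, and every predicted interval that precedes a trusted one is trusted.

Part (a) of the next lemma is the argument of [1, Lemma 1].

**Lemma 2.**

*(a) If the predictions are accurate, then every step passes.*

*(b) If step $j$ passes, then $F(r_j)\le P_{j-1}$, with equality if $I_j$ is predicted.*

*(c) If $I_p$ is trusted, then $F(t)\le P_p+l_p$ for all $t\le d_p$.*

*Proof.* (a) The predicted intervals are disjoint, so those with index above $j$ start at or after $t_j$. Hence $F_j(t_j)+P_n-P_j\le|\mathrm{Opt}|=P_n$.

(b) If $\hat o_j=0$, then $F(r_j)\le F_j(t_j)\le P_j=P_{j-1}$. If $\hat o_j=1$, then $F(r_j)+l_j\le F_j(t_j)\le P_{j-1}+l_j$. In this case the earlier predicted intervals are disjoint and end by $r_j$, so also $F(r_j)\ge P_{j-1}$.

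(c) Take a feasible set with deadlines at most $d_p$. Its members of index at most $p$ have total length at most $F_p(t_p)\le P_p$. The others lie inside $I_p$. ∎

**Framework Trust-and-Switch [1].** While all steps pass, accept exactly the predicted intervals. From the first failing step on, reject intervals until one arrives, say $I_q$, that starts at or after the deadlines of all trusted intervals. Then run the classical algorithm on $I_q,\dots,I_n$.

**Theorem 1.** *With any $\theta$-competitive classical algorithm, deterministic or randomized, Trust-and-Switch is $1$-consistent and satisfies*
$$|\mathrm{Opt}|\le\max(\theta,2)\cdot\mathbb E|\mathrm{Alg}|+k .$$
*Here $k$ may be taken to be the largest length in the instance, and the framework need not know it.*

*Proof.* Consistency follows from Lemma 2(a). Let $P$ be the total trusted length, and put $q=n+1$ if the classical algorithm is never started. Neither $P$ nor $q$ is random.

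Fix $j<q$. If steps $1,\dots,j$ pass, then $F(r_j)\le P$ by Lemma 2(b). Otherwise $r_j<d_p$ for some trusted $I_p$, and $F(r_j)\le2P$ by Lemma 2(c). By (1), the optimum of $I_1,\dots,I_{q-1}$ is therefore at most $2P+k$.

The optimum of $I_q,\dots,I_n$ is at most $\theta(\mathbb E|\mathrm{Alg}|-P)$. Adding the two bounds proves the claim. ∎

## 4 Mark-and-Trust Framework

To lose less than $k$, an algorithm must sometimes accept unpredicted intervals before the predictions are refuted. We do so with small probability.

**Framework Mark-and-Trust.** The framework takes an initial credit $\tau\ge0$ and a rule for choosing *bonuses* $b_j\ge0$, where $b_j=0$ unless $I_j$ is trusted. It maintains a set $Z_j$ of marked times and a credit $K_j$, starting from $Z_0=\emptyset$ and $K_0=\tau$. Write $\mu_j(t)=|Z_j\cap(-\infty,t)|$. When $I_j$ arrives:

1. Compute the shortfall $\delta_j=\max\{0,\ F(r_j)+l_j-K_{j-1}-\mu_{j-1}(d_j)\}$.
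2. Take the largest $a_j\in[r_j,d_j]$ for which $M_j=[a_j,d_j)\setminus Z_{j-1}$ has measure $\delta_j$. Set $Z_j=Z_{j-1}\cup M_j$.
3. Choose $b_j$ and set $K_j=K_{j-1}+b_jl_j$.
4. Give $I_j$ the weight $y_j=\delta_j/l_j+b_j$.

These steps are deterministic. The weights are then rounded by Lemma 1. Note that the sets $M_j$ are pairwise disjoint.

**Lemma 3.** *Step 2 is always possible, and*
$$K_{j-1}+\mu_j(d_j)\ge F(r_j)+l_j,\quad\text{with equality if }\delta_j>0.\tag{2}$$
*The weights have value $|Z_n|+K_n-\tau\ge|\mathrm{Opt}|-\tau$.*

*Proof.* We use induction on $j$. By (1), either $F(r_j)=0$, or $F(r_j)=F(r_i)+l_i$ for some $i<j$ with $d_i\le r_j$. Using (2) for $i$ in the second case, we get $F(r_j)\le K_{j-1}+\mu_{j-1}(r_j)$. Hence
$$\delta_j\le l_j-\big(\mu_{j-1}(d_j)-\mu_{j-1}(r_j)\big)=|I_j\setminus Z_{j-1}|,$$
so $a_j$ exists. Now (2) follows from $\mu_j(d_j)=\mu_{j-1}(d_j)+\delta_j$.

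The value is $\sum_j\delta_j+\sum_jb_jl_j=|Z_n|+K_n-\tau$. Finally, (1) and (2) give $|Z_n|+K_n\ge|\mathrm{Opt}|$. ∎

### 4.1 Bounding the Load

Robustness thus reduces to a bound on the load. Our first bound holds at all times, and is the reason for marking from the right.

**Lemma 4.** *For every time $u$, we have $\sum_{j:u\in I_j}\delta_j/l_j\le2+\ln\Delta$.*

*Proof.* Write each term as $\int_{M_j}dz/l_j$, and split the integrals at $u$.

If $u\in I_j$ and $z\in M_j$ with $z\ge u$, then $\max(1,z-u)\le l_j\le\Delta$. As the sets $M_j$ are disjoint, the parts to the right of $u$ contribute at most $\Phi(0)=1+\ln\Delta$.

For the remaining parts, let $S$ be the set of indices $j$ such that $u\in I_j$ and $M_j$ has a point below $u$. Suppose $S\neq\emptyset$. Let $q=\max S$, and pick $z\in M_q$ with $z<u$. For any other $j\in S$ we have $[a_j,u)\subseteq Z_j\subseteq Z_{q-1}$, whereas $z\notin Z_{q-1}$. Therefore $a_j>z\ge r_q$.

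So the disjoint sets $M_j\cap(-\infty,u)$, $j\in S$, all lie in $[r_q,u)$. Each $j\in S$ also has $l_j>u-r_j\ge u-r_q$. These parts therefore contribute at most $1$. ∎

Inside a trusted interval we also need room for the bonus. The next lemma provides it whenever the credit is ahead of the optimum. The parameter $s$ and part (b) are needed only in Section 5.

**Lemma 5.** *Let $J$ be a set of indices with $\delta_j>0$. Take $s=0$; if $1\notin J$ and $d_j\ge d_1$ for all $j\in J$, one may instead take $s=\delta_1$. Define the slack $\sigma_j=s+K_{j-1}-F(r_j)$, and suppose that $\sigma_j\ge\sigma\ge0$ for all $j\in J$.*

*(a) We have $\sum_{j\in J}\delta_j/l_j\le\Phi(\sigma)$.*

*(b) Suppose also that $\sigma>0$ and that, for some $p$, all $j\in J$ with $j>p$ have $\sigma_j\ge\sigma'\ge0$. With $H=\sum_{j\in J,\,j\le p}\delta_j$, we have*
$$\sum_{j\in J}\frac{\delta_j}{l_j}\le\ln\frac{\sigma+H}{\sigma}+\Phi(\sigma'+H).$$

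*Proof.* Consider a nonempty $J'\subseteq J$ with largest index $q$, largest length $w$ and largest deadline $D$. The interval with deadline $D$ starts no later than $r_q$, so $D-r_q\le w$. Equality in (2) for $q$ gives
$$s+\sum_{j\in J'}\delta_j\ \le\ \mu_q(D)\ \le\ \mu_q(d_q)+D-d_q\ =\ F(r_q)-K_{q-1}+D-r_q .$$
Therefore
$$w\ \ge\ \sigma_q+\sum_{j\in J'}\delta_j.\tag{3}$$

Sort $J$ by nondecreasing length. In this order, lay segments of sizes $\delta_j$ end to end, starting at $0$. Let $l(h)$ be the length of the interval whose segment contains $h$, so that $\sum_{j\in J}\delta_j/l_j=\int dh/l(h)$.

Apply (3) to the sorted prefix that ends with the segment containing $h$. It gives $\max(1,\sigma+h)\le l(h)\le\Delta$, which proves (a).

If $h>H$, this prefix contains an index above $p$, so (3) gives $\max(1,\sigma'+h)\le l(h)\le\Delta$. Integrating separately over $h\le H$ and $h>H$ proves (b). ∎

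### 4.2 Consistency and Robustness

**Theorem 2.** *Let $\theta\ge2+\ln\Delta$ and $\tau\in[1,\Delta]$. Run Mark-and-Trust with initial credit $\tau$, giving every trusted interval the bonus $c=\theta-\ln(\Delta/\tau)$. The resulting algorithm is $\frac{\theta}{\theta-\ln(\Delta/\tau)}$-consistent, and for arbitrary predictions it satisfies*
$$|\mathrm{Opt}|\le\theta\cdot\mathbb E|\mathrm{Alg}|+\tau .$$

*Proof.* We first show that the load at any time $u$ is at most $\theta$. If no trusted interval contains $u$, this is Lemma 4. Otherwise exactly one trusted interval $I_p$ contains $u$, and we claim that
$$K_{j-1}-F(r_j)\ge\tau\quad\text{whenever }r_j\le u.\tag{4}$$
The proof uses only that $c\ge2$.

- If $j\le p$, then $K_{j-1}=\tau+cP_{j-1}$, and $F(r_j)\le P_{j-1}$ by Lemma 2(b).
- If $j>p$, then $K_{j-1}\ge\tau+2P_p$, and $F(r_j)\le2P_p$ by Lemma 2(c).

Now apply Lemma 5(a) with $s=0$ and $J=\{j:\delta_j>0,\ r_j\le u\}$. The load at $u$ is at most $c+\Phi(\tau)=\theta$.

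Lemma 1 therefore applies, and Lemma 3 gives robustness. If the predictions are accurate, then every predicted interval is trusted by Lemma 2(a), and is accepted with probability at least $c/\theta$. This gives consistency. ∎

### 4.3 Unknown Lengths

The marking steps do not use $\Delta$. We can therefore drop the assumption that the range is known by rescaling the weights as it grows. In this subsection only, lengths are arbitrary positive numbers and $\Delta$ is the length ratio of the instance.

**Proposition 1.** *Let $R:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\kappa:=\int_1^\infty\frac{dz}{zR(z)}\le1-\frac2{R(1)}$. There is an algorithm, given only $R$ and $\tau>0$, that is $\frac1{1-\kappa}$-consistent and satisfies $|\mathrm{Opt}|\le R(\Delta)\,\mathbb E|\mathrm{Alg}|+\tau$ on every instance whose shortest length is at most $\tau$.*

*Proof.* Compute the marks with initial credit $\tau$ and bonus $2$. Let
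$$\Delta_j=\frac{\max(l_1,\dots,l_j)}{\min(\tau,l_1,\dots,l_j)}.$$
Assign $I_j$ the probability $\delta_j/(l_jR(\Delta_j))$, increased by $1-\kappa$ if $I_j$ is trusted.

If the shortest length is at most $\tau$, then $\Delta_j\le\Delta$. Since $1-\kappa\ge2/R(\Delta)$, the assigned probability is then at least $y_j/R(\Delta)$. Both guarantees thus follow from Lemmas 1–3, once we show that the probabilities have load at most $1$.

Fix $u$, and let $g_j=\sum_{i\le j:\,u\in I_i}\delta_i/l_i$. Put $a=0$ if a trusted interval contains $u$, and $a=2$ otherwise. Scale the first $j$ intervals so that $\min(\tau,l_1,\dots,l_j)=1$; the marking steps commute with scaling. Then $g_j\le a+\ln\Delta_j$, by Lemma 4 if $a=2$, and by (4) and Lemma 5(a) if $a=0$. Consequently
$$\sum_j\frac{g_j-g_{j-1}}{R(\Delta_j)}\le\int_0^\infty\frac{dg}{R(\max(1,e^{g-a}))}=\frac a{R(1)}+\kappa .$$
For $a=2$ this is at most $1$. For $a=0$ it leaves room for the additional $1-\kappa$. ∎

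For example, take $R(z)=(C+\ln z)^{1+\epsilon}$ with $C$ large in terms of $\epsilon$. This gives consistency $1+\epsilon$ with a polylogarithmic multiplicative factor.

### 4.4 Lower Bounds

We return to lengths in $[1,\Delta]$. A *ladder* at time $t$ is a sequence of unpredicted intervals $[t,t+w_h)$ with equally spaced lengths $w_1<\dots<w_N=\Delta$. For fixed $w_1$, as $N\to\infty$,
$$\sum_{h=2}^N\frac{w_h-w_{h-1}}{w_h}\to\ln\frac\Delta{w_1}.$$

**Lemma 6.** *Let $0<w_1\le\dots\le w_N\le W\le\infty$ and $g_0=0$. If $\sum_{i\le h}y_iw_i\ge g_h$ for every $h$, then*
$$\sum_hy_h\Big(1-\frac{w_h}W\Big)\ge\sum_h\frac{g_h-g_{h-1}}{w_h}-\frac{g_N}W .$$

*Proof.* Put $w_{N+1}=W$. Multiply the $h$-th hypothesis by $1/w_h-1/w_{h+1}\ge0$ and sum over $h$. ∎

**Lemma 7.** *For every $(\theta,\tau)$-robust algorithm and every $\epsilon>0$, there is an initial input with the following property. On any continuation released after all its deadlines, $|\mathrm{Opt}|\le\theta\,\mathbb E|\mathrm{Alg}|+\epsilon$, where both sides count only the continuation.*

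*Proof.* The supremum of $|\mathrm{Opt}|-\theta\,\mathbb E|\mathrm{Alg}|$ over all inputs is finite. Choose an input that comes within $\epsilon$ of it. Such a continuation adds its own contribution to this quantity, so that contribution is at most $\epsilon$. ∎

**Theorem 3.** *Suppose a randomized algorithm is $(\theta,\tau)$-robust and $\alpha$-consistent, and put $\lambda=\theta-\theta/\alpha$. Then:*

*(a) $\theta\ge2+\ln\Delta$.*

*(b) If $0\le\tau<\Delta$, then $\lambda\ge\Phi(\tau)-\dfrac{\Delta-\tau}{\Delta+\max(1,\tau)}>0$.*

*(c) $\lambda\ge\Phi(\tau+\theta)$.*

*Proof.* We work with the weights from Lemma 1. They are determined by the algorithm and the input, so all inputs below can be fixed in advance. Throughout, $\epsilon>0$ is small.

(a) Start with the input of Lemma 7, and shift time so that it ends before $0$. Consider unpredicted intervals $[0,e_1),\dots,[0,e_N)$ with $1+\epsilon>e_1>\dots>e_N\ge1$. They share a point, so one of them, say the $i$-th, has weight at most $\theta/N$.

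Present only the first $i$ of them, and let $Y$ be their total weight. Continue with a ladder at time $e_i$ with $w_1=1+\epsilon$, and call its weights $y_h$. The first $i-1$ intervals contain $e_i$, so $Y+\sum_hy_h\le\theta+\theta/N$.

The input may stop after any interval. Hence
$$Y(1+\epsilon)\ge1-\epsilon,\qquad Y(1+\epsilon)+\sum_{h'\le h}y_{h'}w_{h'}\ge1+w_h-\epsilon\quad(1\le h\le N).$$
Apply Lemma 6 with $W=\infty$, treating $Y$ as an extra first weight of length $1+\epsilon$. We obtain
$$\theta+\frac\theta N\ge\frac{1-\epsilon}{1+\epsilon}+1+\sum_{h=2}^N\frac{w_h-w_{h-1}}{w_h}.$$
Let $N\to\infty$ and then $\epsilon\to0$.

(b) Let $s=\max(1,\tau)$. Present a ladder at time $0$ with $w_1=s+\epsilon$, followed by the predicted intervals $[0,s)$ and $[s,s+\Delta)$. These two cover the union of all the intervals, so the predictions are accurate.

Every ladder interval contains both $0$ and $s$. Each predicted interval therefore has weight at most $\theta-\sum_hy_h$, and consistency gives
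$$(\theta-\lambda)(s+\Delta)\le\sum_hy_hw_h+\Big(\theta-\sum_hy_h\Big)(s+\Delta).$$
Equivalently, $\lambda\ge\sum_hy_h(1-w_h/(s+\Delta))$. By robustness on the prefixes of the ladder, Lemma 6 applies with $g_h=w_h-\tau$ and $W=s+\Delta$. In the limit,
$$\lambda\ge\frac{s-\tau}s+\ln\frac\Delta s-\frac{\Delta-\tau}{\Delta+s}=\Phi(\tau)-\frac{\Delta-\tau}{\Delta+s}.$$
This is positive because $\Phi(\tau)\ge(\Delta-\tau)/\Delta$.

(c) Since $\lambda\ge0$, we may assume $\tau+\theta<\Delta$. Present the predicted interval $[0,1)$. The input could end here, so its weight $y$ satisfies $\theta-\lambda\le y\le\theta$.

Continue with a ladder at time $0$ with $w_1=\tau+\theta$. The load bound gives $\lambda\ge\theta-y\ge\sum_hy_h$. By robustness, Lemma 6 applies with $g_h=w_h-\tau-\theta$ and $W=\infty$. In the limit, $\lambda\ge\ln(\Delta/(\tau+\theta))$. ∎

By part (a), Theorem 2 covers every attainable $\theta$. For $\tau\in[1,\Delta]$, parts (b) and (c) give
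$$\lambda\ge\ln(\Delta/\tau)-\min\{1,\theta/\tau\},$$
while Theorem 2 attains $\ln(\Delta/\tau)$. Part (b) also shows that a $1$-consistent algorithm needs additive loss at least $k=\Delta$, matching Theorem 1.

The next proposition adapts the two-value constructions of [1] to general instances.

**Proposition 2.** *A deterministic $(\theta,\tau)$-robust algorithm has $\theta\ge\Delta+1$. If $1\le\tau<\Delta$, its consistency is at least $1+\Delta/\tau$.*

*Proof.* After the input of Lemma 7, shifted to end before $0$, the algorithm must accept $[0,1+\epsilon)$. It then loses both $[0,1)$ and $[1,1+\Delta)$, so $1+\Delta\le\theta(1+\epsilon)+\epsilon$.

On a fresh input, it must accept an unpredicted $[0,\tau+\epsilon)$. It then loses the accurately predicted intervals $[0,\tau)$ and $[\tau,\tau+\Delta)$. Let $\epsilon\to0$ in both cases. ∎

## 5 Robustness Without Additive Loss

We now show that Theorem 3(b) is tight at $\tau=0$.

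**Choice of Bonuses.** Run Mark-and-Trust with initial credit $0$. Shift time so that $I_1=[0,s)$. Then $\delta_1=s$ and $Z_1=I_1$. A trusted interval $I_p$ receives its bonus as follows.

- If $d_p\le s$, it is *early*, and $b_p=1$.
- If $r_p\ge s$, it is *late*, and $b_p=2$.
- If $r_p<s<d_p$, it is *crossing*, and $b_p=1+x/l_p$, where
$$x=\max\Big\{0,\ \frac{\Delta}{\Delta+1}P_p-|Z_p|\Big\}.$$

Trusted intervals are disjoint. So the early ones come first, then at most one crossing interval, and then the late ones.

**Lemma 8.** *Every trusted $I_p$ satisfies $|Z_p|+K_p\ge\big(2-\frac1{\Delta+1}\big)P_p$.*

*Proof.* If $I_p$ is early, then $K_p=P_p$ and $|Z_p|\ge s\ge P_p$. If it is crossing, then $K_p=P_p+x$, and the claim follows from the definition of $x$. A late interval adds $2l_p$ to the credit and $l_p$ to the predicted length, which preserves the inequality. ∎

The crossing interval is the delicate one, since it overlaps $I_1$ and its bonus may exceed $1$.

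**Lemma 9.** *Let $I_p$ be crossing with $x>0$. Write $l=l_p$, $P=P_p$, $m=|Z_p|$, $\xi=x/l$ and $Q=P+x+m-s$. Then*
$$P>s,\qquad P_{p-1}\ge1,\qquad \xi<1,\qquad \xi\le\ln\frac{s\cdot\min(\Delta,Q)}m .$$

*Proof.* By Lemma 2(b), $F(r_p)=P_{p-1}=K_{p-1}$, so (2) gives $m\ge l$. We also have $m\ge s$ and $P_{p-1}\le r_p<s$. Since $x>0$,
$$m+x=\frac\Delta{\Delta+1}P<P<s+l.\tag{5}$$
It follows that $P>m\ge s$ and that $x<s+l-m\le l$. It also follows that $P>l$, so some predicted interval precedes $I_p$ and $P_{p-1}\ge1$.

For the last inequality, we treat the two terms of the minimum in turn. First, (5) gives $x\le\frac\Delta{\Delta+1}(s+l)-m$. Hence
$$l\Big(1-\frac m{s\Delta}\Big)-x\ \ge\ (s\Delta-l)\Big(\frac m{s\Delta}-\frac1{\Delta+1}\Big)\ \ge\ 0,$$
because $l\le\Delta\le s\Delta$ and $m\ge s$. Thus $\xi\le1-\frac m{s\Delta}\le\ln\frac{s\Delta}m$.

Second, from $P\ge1+l$ and $m\ge s\ge1$ we get
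$$sQ\ge s(1+l+x)+(m-s)=m+sl(1+\xi).$$
Moreover, $s+l\le sl+1$ and $x\ge\xi$. So (5) gives $m\le sl+1-\xi\le sl(2-\xi)$. Together these yield
$$\frac{sQ}m\ge1+\frac{1+\xi}{2-\xi}=\frac3{2-\xi}\ge e^\xi,$$
where the last step uses $2-\xi\le e^{1-\xi}$ and $e<3$. ∎

**Lemma 10.** *With these bonuses, the load never exceeds $2+\ln\Delta$.*

*Proof.* By Lemma 4, it suffices to consider a time $u$ inside a trusted interval $I_p$. Let $J=\{j\ge2:\delta_j>0,\ r_j\le u\}$ and $L=\sum_{j\in J}\delta_j/l_j$. The load at $u$ is at most
$$\mathbf 1[u<s]+b_p+L .$$
Every $j\in J$ has $d_j>s$, because $[0,s)$ is already marked. So we may use Lemma 5 with $s=\delta_1$.

All trusted intervals have bonus at least $1$. Together with Lemma 2(b), this shows that for $j\in J$,
$$\sigma_j\ge s\ge1\ \text{ if }j\le p,\qquad\sigma_j\ge s+K_p-F(u)\ \text{ if }j>p .$$
Also $F(u)\le u$, as no interval starts before $0$. We distinguish four cases.

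- **Case 1: $I_p$ is late.** By Lemma 2(c), $K_p\ge P_p+l_p\ge F(u)$. All slacks are at least $1$, so $L\le\ln\Delta$. Since $u\ge s$, the load is at most $2+\ln\Delta$.

- **Case 2: $u<s$ and $b_p=1$.** For $j>p$ we have $\sigma_j\ge K_p\ge1$. Again $L\le\ln\Delta$, and the load is at most $1+1+\ln\Delta$.

- **Case 3: $I_p$ is crossing and $u\ge s$.** Here $F(u)<s+l_p$, so $\sigma_j\ge K_p-l_p\ge P_{p-1}$ for $j>p$. If $x=0$, the load is at most $1+\Phi(0)=2+\ln\Delta$. If $x>0$, Lemma 9 gives $b_p<2$ and $P_{p-1}\ge1$, so the load is at most $2+\Phi(1)=2+\ln\Delta$.

- **Case 4: $I_p$ is crossing, $u<s$ and $x>0$.** We use the notation of Lemma 9. For $j>p$ we have $\sigma_j\ge K_p=P+x>s$. Apply Lemma 5(b) with $\sigma=s$, $\sigma'=P+x$ and $H=m-s$. The load is at most
$$1+(1+\xi)+\ln\frac ms+\ln\frac\Delta{\min(\Delta,Q)},$$
which is at most $2+\ln\Delta$ by Lemma 9. ∎

**Theorem 4.** *Let $\Delta>1$. A $\theta$-robust randomized algorithm exists if and only if $\theta\ge2+\ln\Delta$. For each such $\theta$, the smallest consistency of a $\theta$-robust algorithm is exactly*
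$$\frac{\theta}{\theta-\ln\Delta-\frac1{\Delta+1}} .$$

*Proof.* The lower bounds are parts (a) and (b) of Theorem 3 with $\tau=0$, since $\Phi(0)-\frac\Delta{\Delta+1}=\ln\Delta+\frac1{\Delta+1}$.

For the upper bound, compute the weights of this section. Then add $\theta-2-\ln\Delta$ to the weight of each trusted interval, leaving the marks and credits unchanged. Trusted intervals are disjoint, so by Lemma 10 the load is at most $\theta$. By Lemmas 1 and 3, the rounded algorithm is $\theta$-robust.

If the predictions are accurate, all predicted intervals are trusted. Applying Lemma 8 to the last of them gives
$$\theta\,\mathbb E|\mathrm{Alg}|\ge\Big(2-\frac1{\Delta+1}\Big)P_n+(\theta-2-\ln\Delta)P_n=\Big(\theta-\ln\Delta-\frac1{\Delta+1}\Big)|\mathrm{Opt}| .$$
This is the claimed consistency. ∎

## 6 Conclusion

Mark-and-Trust replaces both linear factors of SemiTrust-and-Switch by logarithmic ones, and it attains the best possible multiplicative factor. The optimal consistency is now known exactly when the additive loss is $0$ or $k$. For $1\le\tau<k$, our bounds on $\lambda$ differ by at most $\min\{1,\theta/\tau\}$, and closing this gap remains open.

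Our algorithms stop using the predictions after the first failed step. It would be interesting to find the exact trade-off when performance must also degrade smoothly with the prediction error, and to extend the marking rule to several machines.
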